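# VALUE ITERATION WITHOUT INF–COMPACTNESS FOR DISCOUNTED MARKOV CONTROL PROCESSES WITH A LINEAR–CONVEX COMPONENT

Claude

*Autonomous unpublished manuscript*

We study discounted Markov control processes with *unbounded* nonnegative costs, formed by coupling two components. One is a general weakly continuous Borel model with a $\mathbb K$–inf–compact cost. The other is a finite–dimensional, time–invariant linear system with a finite convex cost and polyhedral constraints, on which *no compactness or coercivity* is imposed. We prove that value iteration converges to the optimal cost function, and that this function is lower semicontinuous, if every admissible action has a finite expected optimal cost–to–go or if the transition laws have finite support. If the convex cost is piecewise linear–quadratic, an optimal stationary policy exists in the finite–support case, and also for the linear system alone when its disturbances are bounded and its costs–to–go are finite. Counterexamples show the role of the hypotheses.

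## 1. INTRODUCTION

This paper concerns the basic theorem on discounted Markov control processes with unbounded costs, stated by Hernández–Lerma and Muñoz de Ozak [10, Theorem 4.2]. It asserts that the value iteration (VI) functions $v_n$ increase to the optimal cost $V^*$, that $V^*$ is the minimal nonnegative lower semicontinuous solution of the optimality equation, and that an optimal stationary policy exists.

The central hypothesis is *inf–compactness* of the cost in the control variable, which keeps nearly optimal finite–horizon controls from escaping to infinity as the horizon grows. It fails as soon as some unbounded control is free of charge, as in a regulator with a singular control weight or a production model with a free resource. Two questions arise:

1. Can $v_n\uparrow V^*$ be guaranteed when the controls are allowed to escape?
2. Can an optimal policy be guaranteed in that situation?

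For general models the answers are negative, even if $V^*$ is finite. We show that inf–compactness can nevertheless be *removed for the controls of a time–invariant linear system with a finite convex cost and polyhedral constraints*. This system may be coupled to a nonlinear, nonconvex Borel component, and only that component has to satisfy the usual compactness condition.

Theorem 4.2 answers question 1 for such models, provided that the expected optimal costs–to–go are finite or the transition laws have finite support. When the linear component is absent, neither proviso is needed and it reduces to the known theorem for weakly continuous models. Theorem 5.1 answers question 2 for piecewise linear–quadratic costs, under restrictions on the disturbances.

The proof rests on the following observation. Any direction of escape that is available now is also available later, so these directions form an increasing chain of subspaces, which becomes constant after $S$ steps. Modulo these subspaces the problem is compact, and passing to the quotient loses nothing over a finite horizon. Comparing the horizons $S$ and $S+1$ then gives the infinite–horizon result.

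The model and the subspaces are introduced in § 2, and the control problem in § 3. The two questions are treated in §§ 4 and 5. In § 6 we show that convergence may fail for a nonpolyhedral convex constraint, for a cost convex in the control only, for a time–varying cost, or when $V^*$ is merely finite.

**Related literature.** The statewise inf–compactness used in [10] does not ensure lower semicontinuity of minima [12]. The appropriate replacement is $\mathbb K$–inf–compactness, under which the theorem was proved by Feinberg, Kasyanov and Zadoianchuk [6, § 4]. Theirs is the result we extend. For setwise continuous transition laws, which we do not treat, see [5, 16].

The possible failure of VI goes back to Strauch [17]. Known sufficient conditions include compactness of the level sets arising in the $n$th iteration for all large $n$ [2, Proposition 9.17], weighted–norm bounds [18], and Whittle's condition $V^*\le Cv_n$ [19]. Further results, including convergence from above, are in [21, 22]. The recent operator approach in [9] also assumes inf–compactness.

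For convex problems, finite–horizon approximation under compactness and growth hypotheses is studied in [7]. Pennanen and Perkkiö [13] dispense with compactness over a *finite* horizon, assuming that the directions of recession form a linear space. No such condition is imposed here. We know of no earlier convergence theorem covering the class in Example 2.3, even without disturbances. The sources of our techniques are given in the Comments.

**Notation.** A Borel space is a Borel subset of a Polish space, and l.s.c. means lower semicontinuous. Polyhedra are closed and convex. For a function $h$ on a Euclidean space and a linear subspace $L$, we write
$$h^L(z):=\inf_{l\in L}h(z+l).$$
The letter $C$ denotes positive constants.

## 2. THE CONTROL MODEL

Let $Y$ and $U$ be Borel spaces and let $p,m\ge0$. The state and control spaces are
$$X=Y\times\mathbb R^p,\qquad A=U\times\mathbb R^m .$$
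We write $x=(y,s)$, $a=(u,b)$ and $z=(s,b)\in Z:=\mathbb R^p\times\mathbb R^m$, and we identify $(x,a)$ with $(y,u,z)$. Given matrices $\gamma$ and $\beta$, put
$$Jz:=s,\qquad \Gamma z:=\gamma s+\beta b .$$

Let $R$ be a Borel stochastic kernel on $Y\times\mathbb R^p$ given $Y\times U$. The next state is $(y',\Gamma z+\zeta)$, where $(y',\zeta)$ has law $R(\cdot\,|\,y,u)$. Thus the transition law $Q$ acts on functions by
$$Q\varphi(x,a)=\int\varphi(y',\Gamma z+\zeta)\,R(dy',d\zeta\,|\,y,u).\tag{2.1}$$

The two components may also be linked by a constraint, given by a matrix $H$ and a vector function $\theta$. The cost per stage is
$$c(x,a)=\begin{cases}c_0(y,u)+g(z)&\text{if }Hz=\theta(y,u),\\ +\infty&\text{otherwise.}\end{cases}\tag{2.2}$$
All constraints are expressed by infinite costs, and $\mathbb K:=\{c<\infty\}$ is the set of admissible pairs.

**Assumption 2.1.** (a) $c_0:Y\times U\to[0,\infty]$ is $\mathbb K$–inf–compact; that is, $\{(y,u)\,|\,y\in F,\ c_0(y,u)\le r\}$ is compact for every compact $F\subset Y$ and $r\in\mathbb R$.

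(b) $R$ is weakly continuous on $\{c_0<\infty\}$, and $\theta$ is continuous.

(c) $g:Z\to[0,\infty]$ agrees on a nonempty polyhedron $D$ with a finite convex function defined on $Z$, and $g=+\infty$ outside $D$.

This assumption is in force throughout §§ 2–5.

**Example 2.2.** Take $p=m=0$, $g=0$ and no link. We obtain an arbitrary weakly continuous Borel model with a nonnegative $\mathbb K$–inf–compact cost, as in [6].

**Example 2.3.** (*Linear systems with convex costs.*) Let $Y$ and $U$ be singletons, with $c_0=0$ and no link. Then
$$s_{t+1}=\gamma s_t+\beta b_t+\zeta_t,\qquad (s_t,b_t)\in D,$$
with i.i.d. disturbances and cost $g$. This includes the linear regulator with any nonnegative definite quadratic cost and any linear inequality constraints. It also includes stationary linear programs with nonnegative stage costs.

**Example 2.4.** In a production model, $s$ may describe stocks and outstanding orders, $b$ the activity levels, $y$ the market, and $u$ a price or a set–up decision. The law of the demand depends on $(y,u)$ through $R$, and the link allows $(y,u)$ to determine capacities. No convexity in $(y,u)$ is required.

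**Remark 2.5.** We use two facts from convex analysis.

(a) Let $h$ be a finite convex function on a Euclidean space, redefined as $+\infty$ outside a polyhedron. If $E$ is linear and $\kappa:=\inf\{h(z)\,|\,Ez=e\}$ is finite, then there is a vector $\eta$ such that $h(z)\ge\kappa+\eta\cdot(Ez-e)$ for all $z$ [14, Theorem 28.2]. In particular, for each subspace $L$, the convex function $g^L$ has a subgradient at every point of its closed domain $D+L$. Hence $g^L$ *is l.s.c.*

(b) If a proper l.s.c. convex function $h$ is bounded above on one half–line with direction $d$, then $\lambda\mapsto h(z+\lambda d)$ is nonincreasing for every $z$ [14, Theorem 8.6]. We then say that $h$ *recedes along* $d$.

We next identify the directions in which the cost fails to confine the system.

**Definition 2.6.** For a sequence $\mathbf z=(z_0,z_1,\dots)$ in $Z$, let
$$G_N(\mathbf z):=1+|Jz_0|+\sum_{t=0}^N\big[g(z_t)+|Hz_t|\big]+\sum_{t=0}^{N-1}|Jz_{t+1}-\Gamma z_t| .$$
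A *finite functional* is a map $q(\mathbf z)=\sum_t q_t\cdot z_t$ with finitely many $q_t\ne0$. Let $\mathcal E$ be the linear space of finite functionals that satisfy $|q|\le CG_N$ for some $C$ and $N$. Define
$$\mathcal L:=\{\mathbf l\,|\,q(\mathbf l)=0\ \ \forall q\in\mathcal E\},\qquad L_t:=\{l_t\,|\,\mathbf l\in\mathcal L\},\qquad M_t:=JL_t .$$

Let $\mathcal E_N$ consist of the members of $\mathcal E$ that depend only on $z_0,\dots,z_N$. Then
$$\{(l_0,\dots,l_N)\,|\,\mathbf l\in\mathcal L\}\ \text{ is the annihilator of }\mathcal E_N\text{ in }Z^{N+1}.\tag{2.3}$$
Indeed, sequences in $Z$ are exactly the linear forms on the space of finite functionals. A form defined on the functionals of $z_0,\dots,z_N$ and vanishing on $\mathcal E_N$ can be extended by zero on $\mathcal E$, and then to the whole space. It follows from (2.3) that *every finite functional vanishing on $\mathcal L$ belongs to $\mathcal E$.*

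Fix $\bar z\in D$, let $\bar{\mathbf z}:=(\bar z,\bar z,\dots)$, and put
$$B_N:=\{\mathbf l\in\mathcal L\,|\,G_N(\bar{\mathbf z}+\mathbf l)\le G_N(\bar{\mathbf z})+1\}.$$
This set is convex and contains $0$.

**Lemma 2.7.** (a) Each $\mathbf l\in\mathcal L$ satisfies $Jl_0=0$, $Jl_{t+1}=\Gamma l_t$ and $Hl_t=0$. Hence $M_0=\{0\}$ and $M_{t+1}=\Gamma L_t$. Moreover $L_t\subset L_{t+1}$, so there is $S\ge1$ with $L_t=L_S$ for all $t\ge S$.

(b) Each member of $\mathcal L$ agrees at times $0,\dots,N$ with a difference of two members of $B_N$.

(c) For each $t$ there are $N\ge t$ and $C$ such that, for all $z_t,\dots,z_N\in Z$,
$$\operatorname{dist}(z_t,L_t)\le C\Big[1+\operatorname{dist}(Jz_t,M_t)+\sum_{j=t}^N\big(g(z_j)+|Hz_j|\big)+\sum_{j=t}^{N-1}|Jz_{j+1}-\Gamma z_j|\Big].\tag{2.4}$$

(d) For each $N$ there are $\mathbf d^1,\dots,\mathbf d^k\in\mathcal L$, with $k\ge0$, such that the subspaces $\Lambda_t^0:=\{0\}$ and $\Lambda^i_t:=\operatorname{span}\{d^1_t,\dots,d^i_t\}$ satisfy, for all $t\le N$,
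$$g^{\Lambda_t^{i-1}}\text{ recedes along }d_t^i\quad(1\le i\le k),\qquad \Lambda^k_t=L_t .$$

*Proof.* (a) The coordinates of $Jz_0$, $Jz_{t+1}-\Gamma z_t$ and $Hz_t$ belong to $\mathcal E$, which gives the first assertions. Since
$$G_N(\bar z,z_0,z_1,\dots)\le CG_N(\mathbf z),$$
the functional $\mathbf z\mapsto q(0,z_0,z_1,\dots)$ belongs to $\mathcal E$ whenever $q$ does. Thus $\mathbf l\in\mathcal L$ implies $(0,l_0,l_1,\dots)\in\mathcal L$, and so $L_t\subset L_{t+1}$.

(b) Suppose the assertion is false. A proper convex subset of a finite–dimensional space lies in a half–space. Hence there is a functional $q$ of $z_0,\dots,z_N$ that does not vanish on $\mathcal L$ and is bounded above on $B_N-B_N$. In particular $|q|\le C$ on $B_N$.

If $\mathbf l\in\mathcal L$ and $G:=G_N(\bar{\mathbf z}+\mathbf l)$ is finite, then $G\ge1$, and convexity gives $\mathbf l/G\in B_N$. Therefore
$$CG_N(\mathbf z)\pm q(\mathbf z-\bar{\mathbf z})\ge0\qquad\forall\,\mathbf z\in\bar{\mathbf z}+\mathcal L .$$
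By (2.3) and Remark 2.5 (a), there are $e_+,e_-\in\mathcal E_N$ such that
$$CG_N(\mathbf z)\pm q(\mathbf z-\bar{\mathbf z})\ge e_\pm(\mathbf z-\bar{\mathbf z})\qquad\text{for all }\mathbf z .$$
Both $|e_+|$ and $|e_-|$ are bounded by a multiple of some $G_{N'}$. It follows that $q\in\mathcal E$, so $q$ vanishes on $\mathcal L$, a contradiction.

(c) If $\eta\perp L_t$, the functional $\eta\cdot z_t$ vanishes on $\mathcal L$ and therefore belongs to $\mathcal E$. Thus, for some $N\ge t$,
$$\operatorname{dist}(z_t,L_t)\le CG_N(\mathbf z)\qquad\forall\,\mathbf z.\tag{2.5}$$
For $t=0$ this is (2.4).

For $t\ge1$ we have to supply a past for $z_t,\dots,z_N$. Write $Jz_t=\mu+\rho$ with $\mu\in M_t$ and $|\rho|=\operatorname{dist}(Jz_t,M_t)$. By (b), there are $\mathbf l^1,\mathbf l^2\in B_N$ with $J(l^2_t-l^1_t)=\mu$. Set
$$\tilde z_j:=\bar z+\tfrac12l^2_j\quad(j<t),\qquad \tilde z_j:=\tfrac12(z_j+\bar z+l^1_j)\quad(t\le j\le N).$$
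By convexity, $g(\tilde z_j)\le C$ for $j<t$, and $g(\tilde z_j)\le C+\frac12g(z_j)$ for $j\ge t$. By (a), $\mathbf l^1$ and $\mathbf l^2$ drop out of all the other terms of $G_N(\tilde{\mathbf z})$ except the one at the junction, and there
$$J\tilde z_t-\Gamma\tilde z_{t-1}=\tfrac12(\rho+J\bar z)-\Gamma\bar z .$$
Hence $G_N(\tilde{\mathbf z})$ is at most a constant times the bracket in (2.4). Now apply (2.5) to $\tilde{\mathbf z}$, and note that $\operatorname{dist}(z_t,L_t)\le2\operatorname{dist}(\tilde z_t,L_t)+|\bar z|$.

(d) Suppose that $\mathbf d^1,\dots,\mathbf d^{i-1}$ have been chosen and that $\Lambda_t:=\Lambda_t^{i-1}\neq L_t$ for some $t\le N$. Let $\omega_t(\mathbf l)$ be the orthogonal projection of $l_t$ on $\Lambda_t^\perp$, and let $\omega:=(\omega_0,\dots,\omega_N)$. The finite–dimensional space $\omega(\mathcal L)$ is nonzero, so $\omega(B_N)$ is unbounded by (b). Choose $\mathbf l^j\in B_N$ and $\mathbf d^i\in\mathcal L$ with
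$$\rho_j:=|\omega(\mathbf l^j)|\to\infty,\qquad \omega(\mathbf l^j)/\rho_j\to\omega(\mathbf d^i)\ne0 .$$
For $t\le N$, the function $h_t:=g^{\Lambda_t}$ is convex, l.s.c. and invariant under $\Lambda_t$. Its values at $\bar z$ and at $\bar z+\omega_t(\mathbf l^j)$ are at most $G_N(\bar{\mathbf z})+1$. Thus, for every $\lambda\ge0$,
$$h_t(\bar z+\lambda d^i_t)\le\liminf_j h_t\big(\bar z+\lambda\,\omega_t(\mathbf l^j)/\rho_j\big)\le G_N(\bar{\mathbf z})+1 .$$
By Remark 2.5 (b), $h_t$ recedes along $d_t^i$. Each step increases $\sum_{t\le N}\dim\Lambda_t$, so the construction terminates. □

**Comments.** Successive elimination of directions of recession, as in (d), is a known device for finite–dimensional convex programs [1], and is related to facial reduction [3]. The spaces $M_t$ are analogous to the controllability subspaces of geometric control theory [20].

One cannot define $\mathcal L$ through directions of recession of the infinite–horizon cost. For example, let $s_{t+1}=b_t$ and $g(s,b)=(s^2-b)^+$. Starting at $0$, every $b_0\ge0$ can be continued at zero cost. Yet $g$ recedes only along the vectors $(0,b)$ with $b\ge0$, and no nonzero trajectory consists of such vectors.

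## 3. THE CONTROL PROBLEM

A *policy* $\pi$ is a sequence of Borel stochastic kernels selecting $a_t$ given $(x_0,a_0,\dots,x_t)$. A *stationary policy* is given by a Borel map $f:X\to A$, and $\mathbb F$ denotes the set of these maps. We write $\mathsf E_x^\pi$ for expectation under $\pi$ when $x_0=x$.

**Performance criterion.** For a discount factor $\alpha\in(0,1)$, let
$$V(\pi,x):=\mathsf E^\pi_x\sum_{t=0}^\infty\alpha^tc(x_t,a_t),\qquad V^*(x):=\inf_\pi V(\pi,x).$$
A policy is *$\varepsilon$–optimal* if $V(\pi,\cdot)\le V^*+\varepsilon$ on $X$, and *optimal* if this holds with $\varepsilon=0$. Define
$$T\varphi(x):=\inf_{a\in A}\,[c(x,a)+\alpha Q\varphi(x,a)].$$
The VI functions are $v_0:=0$ and $v_n:=Tv_{n-1}$.

**Remark 3.1.** The following facts hold in every Borel model with nonnegative costs [2, Chapters 7 and 9], [17].

A function $\varphi$ is *lower semianalytic* if all the sets $\{\varphi<r\}$ are analytic. Such functions are universally measurable, and $T$ preserves the class of nonnegative lower semianalytic functions. The function $V^*$ belongs to this class and satisfies $V^*=TV^*$. At each fixed initial state, its value is unchanged if one admits universally measurable policies, or only nonrandomized ones.

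Since $T$ is monotone, it follows that
$$v_n\uparrow v_\infty\le V^*\tag{3.1}$$
for some function $v_\infty$.

**Remark 3.2.** We also use two results of measure theory.

(a) A weakly convergent sequence of probability measures on a Borel space is uniformly tight (Le Cam; see [4, § 11.5]).

(b) A Borel subset of $X\times A$ with $\sigma$–compact $x$–sections has a Borel projection on $X$, and it contains the graph of a Borel map defined on that projection (Arsenin–Kunugui; see [11, Theorem 35.46]).

## 4. THE OPTIMALITY EQUATION

Our aim is to obtain equality in (3.1).

**Assumption 4.1.** At least one of the following holds:

(i) $\mathcal L=\{0\}$;

(ii) $QV^*(x,a)<\infty$ for every $(x,a)\in\mathbb K$;

(iii) $R(\cdot\,|\,y,u)$ has finite support whenever $c_0(y,u)<\infty$.

By Lemma 2.7 (a), condition (i) is automatic if $m=0$. Condition (ii) holds if some policy $\hat\pi$ satisfies $QV(\hat\pi,\cdot)<\infty$ on $\mathbb K$; it requires no uniformity in $(x,a)$. Condition (iii) covers all deterministic systems.

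**Theorem 4.2.** Under Assumptions 2.1 and 4.1:

(a) $v_n\uparrow V^*$ on $X$.

(b) $V^*$ is l.s.c., and it is the minimal nonnegative Borel solution of the optimality equation $v=Tv$.

(c) For every $\varepsilon>0$ there is an $\varepsilon$–optimal stationary policy.

(d) A policy $f\in\mathbb F$ is optimal if and only if $f(x)$ attains the infimum defining $TV^*(x)$ for every $x$. Such a policy exists whenever this infimum is attained at each state, and in particular under Assumption 4.1 (i).

**Remark 4.3.** In Example 2.2 condition (i) holds. Thus the theorem contains parts (a)–(c) of [10, Theorem 4.2], in the form established in [6]. The verification statement in [10, Theorem 4.2 (d)] uses no compactness and needs no change. In our generality an optimal policy need not exist, as $g(s,b)=e^{-b}$ shows.

The proof needs two lemmas. For a subspace $L\subset\ker H$, let $c^L$ be the cost (2.2) with $g^L$ in place of $g$, and let $T_L$ be the operator $T$ with $c^L$ in place of $c$. The function $c^L$ is l.s.c., is invariant under translations of $z$ by $L$, and satisfies $c^L\le c$.

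Let $v_{n,t}$ be the greatest l.s.c. minorant of
$$(y,s)\mapsto\inf_{\mu\in M_t}v_n(y,s+\mu),$$
and put $W_t:=\sup_nv_{n,t}$. The functions $v_{n,t}$ and $W_t$ are l.s.c. and invariant under translations of $s$ by $M_t$. Moreover,
$$0\le W_t\le v_\infty,\qquad W_t=W_S\quad\forall\,t\ge S.\tag{4.1}$$

**Lemma 4.4.** If $W_t(x)<\infty$, there is an action $a$ such that
$$c^{L_t}(x,a)+\alpha QW_{t+1}(x,a)\le W_t(x).\tag{4.2}$$
Hence $T_{L_t}W_{t+1}\le W_t$. These actions can be chosen so that $z$ stays bounded when $x$ ranges over a relatively compact set on which $W_t$ is bounded.

*Proof. Step 1.* Suppose that pairs $(x_j,a_j)=(y_j,u_j,z_j)$ satisfy
$$c(x_j,a_j)+\alpha Qv_{n_j}(x_j,a_j)\le r,\qquad n_j\to\infty,\tag{4.3}$$
with $y_j$ convergent and $\operatorname{dist}(Jz_j,M_t)$ bounded. We claim that, along a subsequence, $u_j$ converges and $\operatorname{dist}(z_j,L_t)$ is bounded.

By Assumption 2.1 (a), we may suppose that $(y_j,u_j)$ converges in $\{c_0\le r\}$. Then $g(z_j)$ and $Hz_j=\theta(y_j,u_j)$ are bounded. By Remark 3.2 (a), some compact set has $R(\cdot\,|\,y_j,u_j)$–measure at least $1/2$ for all $j$. By (4.3), it contains points $(y_j',\zeta_j)$ with
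$$v_{n_j}(x_j')\le2r/\alpha+1,\qquad x_j':=(y_j',\Gamma z_j+\zeta_j).$$
Choose nearly minimizing actions $a_j'$ at $x_j'$, and pass to a subsequence along which $y'_j$ converges. The pairs $(x_j',a_j')$ again satisfy (4.3), with $n_j-1$ in place of $n_j$ and a larger $r$. Furthermore, $Jz_j'-\Gamma z_j=\zeta_j$ is bounded.

This construction did not use the bound on $\operatorname{dist}(Jz_j,M_t)$, so it can be repeated. After finitely many repetitions we obtain continuations of $z_j$ for which the right–hand side of (2.4) is bounded. This proves the claim.

*Step 2.* Let $x=(y,s)$ with $W_t(x)<\infty$. Since $v_{j+1,t}(x)\le W_t(x)$, there are points $(y_j,s_j)$ within $1/j$ of $x$, vectors $\mu_j\in M_t$ and actions $a_j$ such that
$$c(x_j,a_j)+\alpha Qv_j(x_j,a_j)\le W_t(x)+1/j,\qquad x_j:=(y_j,s_j+\mu_j).\tag{4.4}$$
By Step 1, along a subsequence, $u_j\to u$ and $z_j-l_j\to z$ for suitable $l_j\in L_t$. Since $Jz-s\in M_t$, adding a fixed element of $L_t$ to all the $l_j$ lets us assume that $z=(s,b)$. Put $a:=(u,b)$. Lower semicontinuity and invariance give
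$$c^{L_t}(x,a)\le\liminf_jc(x_j,a_j).$$
Since $\Gamma l_j\in M_{t+1}$, for $j\ge n$ we have
$$Qv_j(x_j,a_j)\ge\int v_{n,t+1}\big(y',\Gamma(z_j-l_j)+\zeta\big)\,R(dy',d\zeta\,|\,y_j,u_j).$$
By weak continuity, the lower limit of the right–hand side is at least $Qv_{n,t+1}(x,a)$. Letting $n\to\infty$ and using (4.4), we obtain (4.2).

*Step 3.* Without changing the left–hand side of (4.2), we may take $b$ orthogonal to $\{b'\,|\,(0,b')\in L_t\}$. On the space of vectors $z=(s,b)$ so normalized, $|s|+\operatorname{dist}(z,L_t)$ is a norm.

If the last assertion of the lemma failed, there would therefore be a convergent sequence $x^i$, with $W_t(x^i)$ bounded, whose chosen vectors satisfy $\operatorname{dist}(z^i,L_t)\to\infty$. For each $i$, take from the sequence (4.4) associated with $x^i$ a pair of index $j\ge i$ with $\operatorname{dist}(z_j,L_t)\ge\operatorname{dist}(z^i,L_t)-1$. These pairs contradict Step 1. □

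The second lemma shows that lowering the cost at time $t$ from $c$ to $c^{L_t}$ does not change finite–horizon values.

**Lemma 4.5.** Suppose that Assumption 4.1 holds. Let $N\ge1$, and let $\psi$ be a Borel function, invariant under $M_N$, with $0\le\psi\le V^*$. Then
$$T^N\psi=T_{L_0}T_{L_1}\cdots T_{L_{N-1}}\psi .$$

*Proof.* Under (i) there is nothing to prove. Otherwise, take $\mathbf d^i$ and $\Lambda^i_t$ from Lemma 2.7 (d), and define
$$\varphi^i_N:=\psi,\qquad\varphi^i_t:=T_{\Lambda^i_t}\varphi^i_{t+1}\quad(t<N).$$
By Remark 3.1, these functions are lower semianalytic and do not exceed $V^*$. We must show that $\varphi^0_0=\varphi^k_0$.

For $\mathbf l\in\mathcal L$, a translation of the variable $b$ gives, with $z=(s,b)$,
$$\varphi^i_t(y,s+Jl_t)=\inf_{u,b}\Big[c^{\Lambda_t^i}(y,u,z+l_t)+\alpha\!\int\varphi^i_{t+1}(y',\Gamma z+\zeta+Jl_{t+1})\,R(dy',d\zeta\,|\,y,u)\Big].\tag{4.5}$$
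Taking $\mathbf l$ in the span of $\mathbf d^1,\dots,\mathbf d^i$, we see by backward induction that $\varphi_t^i$ is invariant under $J\Lambda^i_t$.

We now claim that, for $1\le i\le k$ and $t\le N$,
$$\varphi^{i-1}_t(y,s+\lambda Jd^i_t)\downarrow\varphi^i_t(y,s)\quad\text{as }\lambda\to\infty .\tag{4.6}$$
For $t=N$ this follows from the invariance of $\psi$. Suppose it holds for $t+1$, and consider (4.5) with $i-1$ in place of $i$ and $\mathbf l=\lambda\mathbf d^i$. For fixed $(u,b)$, the cost term decreases to $c^{\Lambda^i_t}(y,u,z)$, and the integrand decreases to $\varphi^i_{t+1}(y',\Gamma z+\zeta)$.

We have to pass to the limit in the integral only when the limiting cost term is finite. Under (iii) the integral is a finite sum, so this is allowed. Under (ii), for large $\lambda$ there is $l\in\Lambda_t^{i-1}$ such that
$$(y,u,z+\lambda d^i_t+l)\in\mathbb K .$$
Since $\Gamma l\in J\Lambda_{t+1}^{i-1}$, the integral equals the value of $Q\varphi^{i-1}_{t+1}$ at this admissible pair. It is therefore at most $QV^*<\infty$ there, and dominated convergence applies.

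An infimum commutes with a decreasing limit, so (4.6) holds for $t$. Finally, $Jd^i_0=0$, so (4.6) at $t=0$ reads $\varphi_0^{i-1}=\varphi_0^i$. □

*Proof of Theorem 4.2.* Put $\varphi:=T^SW_S$. Lemmas 4.5 and 4.4 give
$$\varphi=T_{L_0}\cdots T_{L_{S-1}}W_S\le W_0 .$$
Since $W_{S+1}=W_S$, the same lemmas with horizon $S+1$ give
$$T\varphi=T^{S+1}W_S=T_{L_0}\cdots T_{L_{S-1}}\big(T_{L_S}W_{S+1}\big)\le T_{L_0}\cdots T_{L_{S-1}}W_S=\varphi .$$
As $\varphi\ge0$, induction yields $v_n\le\varphi$ for every $n$. Hence $v_\infty\le\varphi\le W_0\le v_\infty$, that is,
$$v_\infty=W_0=T^SW_S,\qquad Tv_\infty\le v_\infty .\tag{4.7}$$
In particular, $v_\infty$ is l.s.c.

(a), (c) For $\varepsilon>0$, consider the Borel set of pairs $(x,a)$ with $v_\infty(x)<\infty$ and
$$c(x,a)+\alpha Qv_\infty(x,a)\le v_\infty(x)+(1-\alpha)\varepsilon .\tag{4.8}$$
By (4.7), its section at $x$ is nonempty whenever $v_\infty(x)<\infty$. Each section is a closed subset of the product of a compact subset of $U$ with $\mathbb R^m$, so it is $\sigma$–compact. Remark 3.2 (b) gives a Borel selector, which we extend by a fixed action on $\{v_\infty=\infty\}$.

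The resulting $f\in\mathbb F$ satisfies (4.8) everywhere. Iterating this inequality and discarding the nonnegative terminal term, we obtain
$$V^*\le V(f,\cdot)\le v_\infty+\varepsilon .$$
Together with (3.1), this proves (a) and (c).

(b) We have shown that $V^*=v_\infty$ is l.s.c., and $V^*=TV^*$ by Remark 3.1. Any nonnegative Borel solution dominates every $v_n$, and hence dominates $V^*$.

(d) If $f$ attains the infimum everywhere, the preceding iteration with $\varepsilon=0$ shows that $f$ is optimal. The converse follows from the identity
$$V(f,x)=c(x,f(x))+\alpha QV(f,\cdot)(x,f(x)).$$
If the infimum is attained at each state, the selection argument applies with $\varepsilon=0$. Under (i) we have $W_t=V^*$ and $c^{L_t}=c$ for all $t$, so attainment is given by (4.2). □

For linear systems with bounded disturbances, finiteness of $V^*$ is enough.

**Corollary 4.6.** In Example 2.3, suppose that $\Gamma z+\zeta_0\in JD$ a.s. for every $z\in D$. Suppose also that either

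(a) $\zeta_0$ is bounded and $V^*$ is finite on $JD$; or

(b) $D=Z$, the pair $(\gamma,\beta)$ is stabilizable, and $g(z)\le C(1+|z|^r)$ and $\mathsf E|\zeta_0|^r<\infty$ for some $r\ge1$.

Then Assumption 4.1 (ii) holds, $V^*$ is convex and continuous on $JD$, and $v_n\to V^*$ uniformly on bounded subsets of $JD$.

*Proof.* For a given initial state, a nonrandomized policy amounts to a sequence of Borel functions of the past disturbances. Taking convex combinations of such sequences shows that $V^*$ is convex.

Every bounded subset of a polyhedron lies in a polytope contained in that polyhedron. Thus in case (a), $V^*$ is bounded on bounded subsets of $JD$, and (ii) follows. In case (b), a stabilizing linear feedback has cost at most $C(1+|s|^r)$, which again gives (ii).

A finite l.s.c. convex function on a polyhedron is continuous there [14, Theorem 10.2]. By (4.7), the l.s.c. functions $v_{n,0}\le v_n$ increase to $V^*$, so Dini's theorem gives the uniform convergence. □

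**Comments.** When $\mathcal L=\{0\}$, Step 2 of Lemma 4.4 is the usual interchange of a minimum and an increasing limit [6, 10, 16]. The passage from $Tv\le v$ to a good stationary policy is also standard. The additional ingredients are the estimate (2.4) and the comparison of the horizons $S$ and $S+1$, which is where time invariance is essential.

## 5. EXISTENCE OF OPTIMAL POLICIES

A convex function is *piecewise linear–quadratic* (PLQ) if its domain is a finite union of polyhedra, on each of which it is a polynomial of degree at most two. An example is a convex quadratic plus a maximum of finitely many affine functions, restricted to a polyhedron. If $g\ge0$ is convex and PLQ, then so is $g^L$ for every subspace $L$ [15, Proposition 11.32].

**Theorem 5.1.** Suppose that Assumption 2.1 holds and that $g$ is PLQ. An optimal stationary policy exists in each of the following cases:

(a) Assumption 4.1 (iii) holds.

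(b) The model is that of Example 2.3, the disturbances are bounded, and Assumption 4.1 (ii) holds. In particular, this covers case (a) of Corollary 4.6.

We first show that, for PLQ costs, the limits used in Lemma 4.5 are reached at a finite distance.

**Lemma 5.2.** Let $g$ be PLQ, and let $Z_t\subset D+L_t$, $t\le N$, be bounded sets. Then there is $\mathbf l\in\mathcal L$ such that
$$g(z+l_t)=g^{L_t}(z)\qquad\forall\,z\in Z_t,\ t\le N .$$

*Proof.* Let $h\ge0$ be a convex PLQ function that recedes along $d$, and suppose that $h(z+\lambda d)<\infty$ for large $\lambda$. One of the polyhedral pieces of $h$ contains $z+\lambda d$ for all large $\lambda$.

Each inequality $\eta\cdot z'\le\kappa$ defining this piece then has $\eta\cdot d\le0$. If $\eta\cdot d=0$, the inequality holds on the whole line. Otherwise it holds once $\lambda\ge(\eta\cdot z-\kappa)/|\eta\cdot d|$. So the piece contains $z+\lambda d$ for all $\lambda\ge C(1+|z|)$, where $C$ depends only on $h$ and $d$. On this half–line $h$ is a nonnegative nonincreasing polynomial in $\lambda$, and is therefore constant.

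Apply this to the last step of the chain in Lemma 2.7 (d). We find $\lambda_k$ such that
$$g^{\Lambda^{k-1}_t}(z+\lambda_kd^k_t)=g^{L_t}(z)\qquad\forall\,z\in Z_t,\ t\le N.$$
The sets $Z_t+\lambda_kd_t^k$ are bounded and lie in $D+\Lambda_t^{k-1}$. We can thus choose $\lambda_{k-1},\dots,\lambda_1$ successively in the same way. Take $\mathbf l:=\sum_i\lambda_i\mathbf d^i$. □

*Proof of Theorem 5.1.* By Theorem 4.2 (d), it suffices to show that the infimum defining $TV^*(x)$ is attained. This is trivial if $V^*(x)=\infty$, so fix $x$ with $V^*(x)=W_0(x)<\infty$.

Put $X_0:=\{x\}$. Given $X_t$, use at each of its points the action from Lemma 4.4, and let $Z_t\subset D+L_t$ be the set of resulting vectors $z$. Let $X_{t+1}$ consist of those points in the supports of the resulting transition laws at which $W_{t+1}$ is finite. By (4.2), the next state lies in $X_{t+1}$ almost surely.

We check that every $Z_t$ is bounded. In case (a) these sets are finite.

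In case (b), suppose that $X_t$ is bounded and that $W_t$ is bounded on it. Then $Z_t$ is bounded by Lemma 4.4, and hence so is $X_{t+1}$. By (ii), $V^*$ is finite exactly on $JD$, and $\Gamma z+\zeta_0\in JD$ a.s. for $z\in D$. Hence $X_{t+1}$ lies in the polyhedron $JD+M_{t+1}$. On this polyhedron, $W_{t+1}$ is at most $(V^*)^{M_{t+1}}$. The latter function is finite there, and it is convex because $V^*$ is a limit of the convex functions $v_n$. So $W_{t+1}$ is bounded on $X_{t+1}$, which completes the induction.

Choose $\mathbf l$ from Lemma 5.2 with $N=S$. We claim that
$$\big(T^{S+1-t}W_S\big)(y,s+Jl_t)\le W_t(y,s)\qquad\forall\,(y,s)\in X_t,\ t\le S+1 .\tag{5.1}$$
For $t=S+1$ this follows from the invariance of $W_S$.

Suppose that (5.1) holds for $t+1$. Let $(y,u,z)$ be the pair chosen at $(y,s)\in X_t$, and consider the pair $(y,u,z+l_t)$. Its cost is $c^{L_t}(y,u,z)$, and its next state is that of the chosen pair translated by $Jl_{t+1}$. Therefore
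$$\big(c+\alpha QT^{S-t}W_S\big)(y,u,z+l_t)\le\big(c^{L_t}+\alpha QW_{t+1}\big)(y,u,z)\le W_t(y,s),\tag{5.2}$$
which gives (5.1) for $t$.

At $t=0$ we have $Jl_0=0$, and $T^SW_S=W_0=V^*$ by (4.7). Thus (5.2) exhibits an action $a$ with $c(x,a)+\alpha QV^*(x,a)\le V^*(x)$. □

**Comments.** Theorem 5.1 is an infinite–horizon counterpart, for convex costs, of the Frank–Wolfe theorem [8], which says that a quadratic function bounded below on a polyhedron attains its infimum. For a deterministic linear system with polyhedral constraints and a nonnegative convex quadratic or piecewise linear cost, Theorems 4.2 and 5.1 require no further hypothesis: VI converges, and an optimal stationary policy exists.

## 6. COUNTEREXAMPLES

In this section $\alpha=1/2$, and a prime denotes the next value of a variable.

**Example 6.1.** (*The role of Assumption 2.1 (c).*) Consider the deterministic system
$$s_1'=2s_1+b_1,\qquad s_2'=s_2+b_2,\qquad s_3'=0,$$
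with controls $(b_1,b_2,b_3)$ and cost $|b_1|+(s_1-s_2)^+$. Modify it in one of two ways:

(A) impose the closed convex constraint $b_2^2\le s_3b_3$, $s_3\ge0$, $b_3\ge0$;

(B) add the cost $|1-s_3|\,|b_2|$, which is continuous and is convex in the control.

In both cases Assumption 4.1 (iii) holds. So does (ii), because the feedback $b=(-2s_1,0,0)$ has finite cost.

Start at $x=(1,1,1)$. Taking $b=(0,2^n,4^n)$ at time $0$ and $b=0$ afterwards shows that $v_n(x)=0$.

On the other hand, every trajectory of finite cost satisfies $\sum_t2^{-t}|b_{2,t}|<\infty$, so $2^{-t}s_{2,t}\to0$ by Kronecker's lemma. It also satisfies $2^{-t}(s_{1,t}-s_{2,t})^+\to0$. Since
$$2^{-t}s_{1,t}=1+\tfrac12\sum_{j<t}2^{-j}b_{1,j},$$
we must have $\sum_j2^{-j}|b_{1,j}|\ge2$. Hence $v_\infty(x)=0$ while $2\le V^*(x)<\infty$.

Thus the polyhedron cannot be replaced by a closed convex set, nor joint convexity by convexity in the control. From this initial state, (B) is also a problem with convex piecewise linear costs that differ only at time $0$. So time invariance cannot be dropped either.

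**Example 6.2.** (*The role of Assumption 4.1.*) Let $Y=U=\{0,1\}$, $y'=1$ and $c_0(y,u)=u$, with no link. Let
$$s_1'=\xi,\qquad s_2'=b_2,\qquad s_3'=2s_3+s_1-b_1,\qquad s_4'=4s_4,$$
$$D=\{0\le b_1\le s_1,\ s_4\ge1\},\qquad g=(b_1^2-s_2)^++(s_3-s_4)^+\ \text{ on }D .$$
The shock $\xi$ is zero unless $y=u=0$, in which case it has a fixed law on $[1,\infty)$ with finite mean. Assumption 2.1 holds. The policy $u\equiv1$, $b\equiv0$ has finite cost at every state that has an admissible action. The behavior of VI is governed by the function
$$F(r):=\sum_{t\ge0}(r-2^t)^+,$$
which is of exact order $r\log r$ as $r\to\infty$.

Suppose that $\mathsf E\,\xi\log\xi<\infty$. After any admissible first action, the policy $u\equiv0$, $b\equiv0$ costs at most $C+F(C+\xi)$. So Assumption 4.1 (ii) holds, and $v_n\uparrow V^*$.

Suppose instead that $\mathsf E\,\xi\log\xi=\infty$, and start at $x=(0,(0,0,0,1))$. Take $b_2=r^2$ at time $0$ and $b_1=\min\{\xi,r\}$ at time $1$, with all other controls zero. The $n$–stage cost is at most $n\,\mathsf E(\xi-r)^+$. Letting $r\to\infty$ gives $v_n(x)=0$.

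Now consider any first action with $u=0$. If $b_1\ge\xi/2$ at time $1$, the total cost is at least $\frac12(\xi^2/4-b_{2,0})^+$. Otherwise $s_{3,2}\ge\xi/2$, and the total cost is at least $\sum_{t\ge2}(\xi/8-2^t)^+$. For large $\xi$, both bounds exceed a positive multiple of $\xi\log\xi$, so the expected cost is infinite. One must therefore choose $u=1$ initially, and
$$v_\infty(x)=0<1=V^*(x).$$

In this family, then, VI converges to $V^*$ *if and only if* Assumption 4.1 (ii) holds. In particular, (ii) cannot be weakened to finiteness of $V^*$.

**Example 6.3.** (*Unbounded disturbances.*) Let $s'=b+\zeta$ with $\zeta$ standard normal, and let $g(s,b)=s^+$. Then $g$ is PLQ, $V^*(s)=s^+$, and Assumption 4.1 (ii) holds. Since $\mathsf E(b+\zeta)^+>0$ for every $b$, no policy is optimal. Hence boundedness of the disturbances cannot be omitted from Theorem 5.1 (b).

**Comments.** The convergent case of Example 6.2 also separates Theorem 4.2 from the compactness, linearity and growth conditions recalled in § 1.

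1. Increasing $b_2$ never raises the cost. So all nonempty level sets of $c+\alpha Qv_n$ in the control are unbounded, and the compactness conditions of [2, 5, 6, 10] fail.
2. Decreasing $b_2$ raises the next cost without bound. So the directions of recession do not form a linear space, and no weighted–norm bound holds.
3. At the states $(1,(0,0,r,1))$ with $r\ge0$, we have $V^*=F(r)$ and $v_n\le nr$. So $V^*\le C(1+v_n)$ fails for every $C$ and $n$.
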